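# A Dimension Threshold for the Minimal Weighted Committee Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the separation of two finite sets in $\mathbb Q^n$, with $n$ fixed, by a weighted committee (a two-layer perceptron) having as few elements as possible. Let $m$ be the number of points, $N$ the input length, and $k^*$ the optimum. For $n\le3$, we show that an ordinary majority committee of $(k^*\log N)^{O(1)}$ elements always exists and can be found in polynomial time. For $n\ge4$, weights can give an exponential saving, and for every $\varepsilon>0$ it is $NP$-hard to distinguish $k^*\le m^{\varepsilon}$ from $k^*\ge m^{1-\varepsilon}$. These lower bounds use coordinates whose length is polynomial in $m$. Thus, if $P\ne NP$, a perceptron of size polynomial in $k^*$ and $\log N$ can be found efficiently exactly when $n\le3$.

## INTRODUCTION

A two-layer perceptron classifies a point by a weighted vote of affine functions. A committee does so by simple majority. As noted by Khachai [1], the two models are equivalent, since an integer weight can be replaced by repetitions of an element. This replacement does not preserve the number of elements, which is the quantity that the minimal committee problem seeks to reduce. Two questions arise. How much larger than the minimal perceptron can the minimal committee be? Can a perceptron of nearly minimal size be found efficiently? We show that, for a space of fixed dimension, the answers to both questions change between dimensions three and four.

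The minimal affine separation committee problem is $NP$-hard [1], and remains so in every fixed dimension $n\ge2$ [3]. Approximation algorithms based on multiplicative weights are known for it [4]. Their guarantees refer to the minimal unweighted committee. Exact training of a threshold network with two inputs is $NP$-hard [5]. When the dimension is unbounded, large output weights can reduce the size of a two-layer circuit exponentially [6]. To our knowledge, no dimension threshold for either question has been published.

We use several known ideas: the representation of a smooth function as an average of threshold functions [8], boosting [4, 9], the "bow-tie" obstruction for planar perceptrons [7], and the expanders of Guruswami, Umans, and Vadhan [10]. Recent hardness proofs for lattice and sparse-vector problems reconstruct short global lists from local tables [11, 12]. Our auxiliary Lemma 7 is in the same spirit and is proved here for completeness.

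Section 1 states the problem and the results. Section 2 removes the weights in dimensions up to three. Section 3 shows that four dimensions suffice to impose linear inequalities on the weights, and derives the lower bounds.

## 1. STATEMENT OF THE MINIMAL WEIGHTED COMMITTEE PROBLEM

Let $A,B\subset\mathbb Q^n$ be disjoint finite sets, $m=|A\cup B|$, and let $N$ be the length of their binary description. A *weighted committee of $k$ elements* consists of affine functions $f_1,\dots,f_k$ and real numbers $w_1,\dots,w_k$ such that
$$F=\sum_{i=1}^k w_i\operatorname{sgn}f_i$$
is positive on $A$ and negative on $B$. Constant functions are allowed. We require that no $f_i$ vanish on $A\cup B$, which can be arranged for any threshold neuron by a small shift. If all weights equal 1, we speak of a *committee*.

**The Minimal Weighted Committee Problem (MWC):** *Given $A$ and $B$, find a weighted committee with the least number of elements.*

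Denote this number by $k^*$, and the size of a minimal committee by $q^*$.

**Theorem 1** ([2]; see also [1]). *A committee of at most $m$ elements exists and can be constructed in polynomial time.*

Hence $k^*\le q^*\le m$. Our results are as follows.

**Theorem 2.** *There is an absolute constant $C$ such that $q^*\le(k^*\log N)^C$ whenever $n\le3$. A committee satisfying this bound can be found in deterministic polynomial time.*

**Theorem 3.** *For every fixed $n\ge4$ and every $\Lambda\ge1$, there is an instance with $k^*=O(\Lambda)$, $\log N=O(\Lambda)$, and $q^*=\Omega(2^\Lambda)$.*

**Theorem 4.** *For every fixed $n\ge4$ and $0<\varepsilon<1/2$, it is $NP$-hard to distinguish $k^*\le m^\varepsilon$ from $k^*\ge m^{1-\varepsilon}$, even for instances with $N=m^{O(1)}$.*

**Corollary.** *For $n\le3$, the MWC problem has a polynomial algorithm with approximation ratio $m^{1-1/C}\log N$. For $n\ge4$, unless $P=NP$, no polynomial algorithm has ratio $m^{1-\varepsilon}\log N$ for a fixed $\varepsilon>0$, and none always returns a weighted committee of $(k^*\log N)^{O(1)}$ elements.*

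Indeed, $\min\{m,(k^*\log N)^C\}\le m^{1-1/C}k^*\log N$. The remaining assertions follow from Theorem 4.

## 2. ELIMINATION OF WEIGHTS IN DIMENSION AT MOST THREE

By appending zero coordinates we may assume $n=3$. Put
$$X=\{(a,1):a\in A\}\cup\{-(b,1):b\in B\}\subset\mathbb R^4 .$$
An optimal solution gives linear forms $f_i$ such that $F=\sum w_i\operatorname{sgn}f_i>0$ on $X$. We add four forms of weight zero, nonvanishing on $X$, so that the $k=k^*+4$ forms span the dual space. Prescribing the signs of a form on $X$ is a system of linear inequalities, so all the forms can be chosen with description length $N^{O(1)}$.

Put $P=k\log N$. In this section a quantity is called *polynomial* if it is at most $P^{O(1)}$, with an absolute exponent. The *norm* of a function $g$ on $X$ is the least value of $\sum|c_j|$ over representations $g=\sum c_j\operatorname{sgn}h_j$ with linear forms $h_j$ nonvanishing on $X$.

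We seek a function of polynomial norm that is at least $1/2$ on $X$. We shall cover $X$ by a few regions on which $F$ has a simple structure, and combine local solutions by cutoff functions.

### 2.1. Cutoff Functions of Small Norm

Let $T(u)=\max\{0,1-|u|\}$, and let $f$ be a linear form. A function is *$f$-simple of size $K\ge2$* if it equals
$$H\bigl(T(h_1/f),\dots,T(h_K/f)\bigr),$$
where the $h_i$ are linear forms, and $H$ is bounded by $K$ and is $K$-Lipschitz in the maximum norm.

**Lemma 1.** *Let $f$ be nonvanishing on $X$, let $\Theta$ be $f$-simple of size $K$, and let $0<\eta<1$. Then $\Theta\operatorname{sgn}f$ differs on $X$ by at most $\eta$ from a function of norm $(K/\eta)^{O(1)}$.*

**Proof.** On the affine space $f=1$ we have $\Theta=H(T(u_1),\dots,T(u_K))$ with affine functions $u_i$. Fix a smooth $\beta\ge0$ supported in $[-1,1]$ such that $\sum_{j\in\mathbb Z}\beta(u-j)=1$.

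We claim that, on a Euclidean space of fixed dimension $n'$, such a function $\Theta$ is uniformly within $\eta$ of a linear combination of products
$$\beta(v_1)\cdots\beta(v_l),\qquad 0\le l\le n',\tag{1}$$
where the $v_j$ are affine and the absolute values of the coefficients sum to $(K/\eta)^{O(1)}$.

We use induction on $n'$, the case $n'=0$ being trivial. Absorb the constant $u_i$ into $H$, and order the others so that $|\nabla u_i|$ is nondecreasing. Put
$$\Theta_i=H(T(u_1),\dots,T(u_i),0,\dots,0),\qquad \Delta_i=\Theta_i-\Theta_{i-1}.$$
Then $\Theta_0$ is constant, and $\Delta_i=0$ wherever $|u_i|\ge1$. With $J=\lceil4K^2/\eta\rceil$, we therefore have
$$\Delta_i=\sum_{|j|\le J}\beta(Ju_i-j)\,\Delta_i .$$
Let $\pi_j$ be the orthogonal projection onto the hyperplane $u_i=j/J$. On the support of $\beta(Ju_i-j)$, it changes each of $u_1,\dots,u_i$ by at most $1/J$, because of the chosen order. Replacing $\Delta_i$ by $\Delta_i\circ\pi_j$ in the $j$th term, for every $j$, thus changes the sum by at most $2K/J$.

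Now apply the induction hypothesis to $\Delta_i$ on each of these hyperplanes, with size $2K$ and error $\eta/(2K)$. Summation over $i$ gives total error at most $\eta$ and proves the claim.

It remains to represent a product (1) with $l\ge1$. Let $\varphi(v)=\prod_j\beta(v_j)$ on $\mathbb R^l$. Fourier inversion in polar coordinates gives
$$\varphi(v)=\int_{S^{l-1}}b_\theta(\theta\cdot v)\,d\theta,\qquad b_\theta(r)=c_l\int_{\mathbb R}\hat\varphi(\lambda\theta)|\lambda|^{l-1}e^{i\lambda r}\,d\lambda .$$
The function $\lambda|\lambda|^{l-1}\hat\varphi(\lambda\theta)$ and its derivative are bounded in $L^2$, uniformly in $\theta$. Hence $\|b_\theta'\|_1=O(1)$. Since $b_\theta$ vanishes at infinity,
$$b_\theta(r)=\tfrac12\int\operatorname{sgn}(r-r')\,b'_\theta(r')\,dr'.$$
So (1) is an integral of signs of affine functions, with bounded total weight. Multiplication by $\operatorname{sgn}f$ turns these into signs of linear forms, almost all nonvanishing on $X$. On the finite set $X$ the integral reduces to a finite sum. ∎

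Call a function *$f$-tame* if it is polynomially bounded and, for every $0<\eta<1$, is within $\eta$ of an $f$-simple function of size $(P/\eta)^{O(1)}$. Points where one of the forms under consideration vanishes are disregarded. A product of two $f$-tame functions is $f$-tame, as is a sum of polynomially many.

Lemmas 2 and 3 concern any forms $f_1,\dots,f_k$ spanning the dual of $\mathbb R^D$, $D\in\{3,4\}$. At points where none of them vanishes, put
$$d(p)=(\ln|f_i(p)|)_{i\le k},\qquad \operatorname{dist}(p,p')=\operatorname{osc}\bigl(d(p)-d(p')\bigr),$$
where $\operatorname{osc}y=\max y_i-\min y_i$. Let $U(o,R)$ denote the closed ball in this pseudometric. Its *cutoff* is
$$\chi(p)=\min\{1,\max\{0,\,2-2\operatorname{dist}(p,o)/R\}\}.$$
It equals 1 on $U(o,R/2)$ and vanishes outside $U(o,R)$.

**Lemma 2.** *Let $R\ge1$ and $\Theta=\Psi\circ d$. Suppose that $\Psi:\mathbb R^k\to[0,1]$ is $(P^{O(1)}/R)$-Lipschitz with respect to $\operatorname{osc}$, and that $\Psi(y)=0$ when $\operatorname{osc}(y-d(o))>R$.*

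*(a) If a linear form $f$ satisfies $1/2\le f/f_j\le2$ on $U(o,R)$ for some $j$, then $\Theta$ is $f$-tame.*

*(b) If $R$ is polynomial and $G$ is an odd function of $(\operatorname{sgn}f_i)_{i\le k}$ with $|G|\le5$, then $\Theta G=\Theta'\operatorname{sgn}f_1$ for an $f_1$-tame function $\Theta'$.*

Part (a) places no upper bound on $R$.

**Proof.** (a) Put $h_i=|f_j(o)/f_i(o)|\,f_i$ and $y_i=\ln|h_i/f|$. The vector $d(p)-d(o)-y$ has equal coordinates, so $\Theta=\Psi(d(o)+y)$. On $U(o,R)$ we have $|y_i|\le2R$.

We may therefore multiply this expression by a $(1/R)$-Lipschitz function of $y$ that equals 1 on $[-2R,2R]^k$ and 0 outside $(-3R,3R)^k$. This expresses $\Theta$ as a function of the numbers $\bar y_i/R$ with polynomial Lipschitz constant, where $\bar y_i$ is $y_i$ truncated to $[-3R,3R]$.

Divide $[-3R,3R]$ into $J$ equal intervals. For each such interval $[a,a']$, the function
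$$\min\left\{1,\ \frac{T(e^{-a'}h_i/f)}{1-e^{-6R/J}}\right\}$$
equals 1 for $y_i\le a$ and 0 for $y_i\ge a'$. It is an $O(J)$-Lipschitz function of its numerator. If $S_i$ is the sum of these $J$ functions, then $3-6S_i/J$ differs from $\bar y_i/R$ by at most $6/J$. It suffices to take $J=P^{O(1)}/\eta$.

(b) Take $f=f_1$ and $j=1$. On the ball, the indicator of the event $f_i/f_1>0$ equals
$$\min\Bigl\{1,\ 2\sum_{|l|\le3R+1}T(2^{-l}h_i/f_1-1)\Bigr\}.$$
Since $G$ is odd, $G\operatorname{sgn}f_1$ is a function of these indicators. This function extends to a bounded 10-Lipschitz function on $[0,1]^k$. Thus $G\operatorname{sgn}f_1$ agrees on the ball with an $f_1$-tame function. Multiply it by $\Theta$ and use (a). ∎

### 2.2. Local Structure of a Weighted Committee

For a point $p$, choose from the forms $f_i/f_i(p)$ a basis $x_1,\dots,x_D$ with the largest absolute determinant. By Cramer's rule and evaluation at $p$,
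$$\frac{f_i}{f_i(p)}=\sum_a\alpha_{ia}x_a,\qquad \frac14\le\max_a|\alpha_{ia}|\le1 .\tag{2}$$
Call $p$ *$R$-split* if $\{1,\dots,D\}$ has a partition into two nonempty blocks such that, for each $i$, all indices $a$ with $|\alpha_{ia}|\ge e^{-R}/8$ lie in one block.

In this case, let $\bar f_i$ be obtained from $f_i$ by discarding the terms of the other block. On $U(p,R)$ we have $|x_a|\le e^R|f_i/f_i(p)|$, so $|\bar f_i-f_i|\le\frac38|f_i|$. Consequently,
$$1/2\le\bar f_i/f_i\le2\quad\text{on }U(p,R).\tag{3}$$
A slight perturbation of the retained coefficients preserves (3) and makes every $\bar f_i$ nonvanishing on the finite set under consideration. On the ball, $F$ is therefore a sum of two weighted votes that depend on disjoint groups of coordinates.

**Lemma 3.** *Let $Y$ be a finite set of diameter $N^{O(1)}$. There are polynomially many pairs $(o_\nu,R_\nu)$ such that the balls $U(o_\nu,R_\nu/2)$ cover $Y$, $R_\nu\ge12$, and for each $\nu$ either $R_\nu=12$ or $o_\nu$ is $R_\nu$-split.*

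**Proof.** Consider the radii $12,24,48,\dots$, ending with the first one after 12 that exceeds twice the diameter. There are $O(\log N)$ of them. If a point of $Y$ is split at the last radius, one ball suffices.

Otherwise, assign to $p\in Y$ the largest listed radius $R$ at which it is split, or $R=12$ if there is none. Then $p$ is not $2R$-split. Join $a$ and $b$ by an edge if some $i$ has both $|\alpha_{ia}|$ and $|\alpha_{ib}|$ at least $e^{-2R}/8$. The resulting graph on $\{1,\dots,D\}$ is connected.

Classify the points by $R$, the indices $i_1,\dots,i_D$ of the basis, a spanning tree of this graph, and an index $i$ witnessing each tree edge. There are $O(k^7\log N)$ classes. Within a class, $f_i=\sum_a c_{ia}f_{i_a}$ with fixed coefficients.

Put $s_a(p)=\ln|f_{i_a}(p)|$. For a tree edge with witness $i$,
$$|\alpha_{ia}/\alpha_{ib}|=|c_{ia}/c_{ib}|\,e^{s_a-s_b}.$$
So $s_a-s_b$ lies in a fixed interval of length $O(R)$. The class can therefore be divided into $O(1)$ parts, within each of which $\operatorname{osc}(s(p)-s(p'))\le R/4$. By (2),
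$$0\le\ln|f_i(p)|-\max_a\bigl(\ln|c_{ia}|+s_a(p)\bigr)\le\ln4 .$$
Each part thus has diameter at most $R/4+2\ln4\le R/2$. Choose one center in each part. ∎

**Lemma 4.** *Let $h_1,\dots,h_l$ be nonzero linear forms on $\mathbb R^2$. An odd function $\varphi$ that is constant on the sectors between their zero lines equals $\sum w_i'\operatorname{sgn}h_i$ on these sectors, with $|w'_i|\le\max|\varphi|$.*

**Proof.** By oddness, the jump of $\varphi$ from the negative to the positive side of a line is the same on both of its rays. Give one form for each line half this jump as its weight. The remaining difference has no jumps and is odd, so it is zero. ∎

The next lemma handles a block of three coordinates together with one outside vote. The outside vote receives the same new weight on all of $Y$.

**Lemma 5.** *Let $D=3$, $\Phi=\sum w_i\operatorname{sgn}f_i$, and $c>0$. Let $Y$ be a finite set of diameter $N^{O(1)}$. There is a function $G=\sum_j\Theta_j\operatorname{sgn}f_j$, with each $\Theta_j$ being $f_j$-tame, such that*
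$$\Phi(p)+c\sigma>0\ \Longrightarrow\ G(p)+4\sigma\ge1\qquad(p\in Y,\ \sigma=\pm1).\tag{4}$$

**Proof.** Take the balls of Lemma 3, ordered by nonincreasing radius. On each ball $U(o_\nu,R_\nu)$ we construct a function $G_\nu$ satisfying (4).

If $R_\nu=12$, let $G_\nu=5\operatorname{sgn}\Phi$ where $|\Phi|>c$, and $G_\nu=0$ elsewhere.

Otherwise, on the ball we have $\Phi=\varphi+b\operatorname{sgn}x_3$, where $\varphi$ is a weighted vote of forms in $x_1,x_2$. Changing the sign of $x_3$ if necessary, assume $b\ge0$. Put $b'=0,2,4,6$ according as $b=0$, $0<b<c$, $b=c$, or $b>c$. The numbers $\pm b\pm c$ are then ordered in the same way as the even integers $\pm b'\pm4$. Hence there is an odd function $\rho:\mathbb R\to[-11,11]$ such that
$$u>\sigma'b+\sigma c\ \Longrightarrow\ \rho(u)\ge\sigma'b'+4\sigma+1\qquad(\sigma,\sigma'=\pm1).$$
Then $G_\nu=\rho(\varphi)+b'\operatorname{sgn}x_3$ satisfies (4) on the ball. By Lemma 4 and (3), it agrees there with a combination of the $\operatorname{sgn}f_i$ with bounded coefficients.

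Let $\chi_\nu$ be the cutoffs of the balls, and put
$$\theta_\nu=\chi_\nu\prod_{\mu<\nu}(1-\chi_\mu),\qquad G=\sum_\nu\theta_\nu G_\nu .$$
The $\theta_\nu$ are nonnegative and sum to 1 on $Y$, so $G$ satisfies (4). Since earlier radii are at least $R_\nu$, the function $\theta_\nu$ is $(2\nu/R_\nu)$-Lipschitz. It vanishes outside $U(o_\nu,R_\nu)$. Lemma 2 now shows that $G$ has the required form. ∎

### 2.3. Construction of the Committee

**Proof of Theorem 2.** Apply Lemma 3 to $X\subset\mathbb R^4$. For each ball we construct $G_\nu$ with two properties:

- $G_\nu\ge1$ on $X\cap U(o_\nu,R_\nu)$;
- $\chi_\nu G_\nu$ is a sum of polynomially many terms $\Theta\operatorname{sgn}f$, where $\Theta$ is $f$-tame and $f$ is nonvanishing on $X$.

*Case 1: $R_\nu=12$.* Take $G_\nu=\operatorname{sgn}F$ and use Lemma 2(b).

*Case 2: the blocks have sizes 2 and 2.* On the ball, $F=\varphi+\psi$, where $\varphi$ depends on $x_1,x_2$ and $\psi$ on $x_3,x_4$. Their values on the open sectors form a symmetric set of at most $2k$ numbers. Let $\rho$ be an odd, strictly increasing map of this set into $\mathbb Z\cap[-k,k]$, and take $G_\nu=\rho(\varphi)+\rho(\psi)$. If $\varphi>-\psi$, then $G_\nu\ge1$. Lemmas 4 and 2(a) give the second property.

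*Case 3: the blocks have sizes 3 and 1.* On the ball, $F=\Phi+c\operatorname{sgn}x_4$, where $\Phi$ is a weighted vote of forms $\bar f_j$ in $x_1,x_2,x_3$. The inequalities on $X$ are strict, so we may assume $c\ne0$. Changing the sign of $x_4$, we may assume $c>0$.

Apply Lemma 5 to these forms and to the projection of $X\cap U(o_\nu,R_\nu)$. By (3), this projection has diameter $N^{O(1)}$. Take $G_\nu=G+4\operatorname{sgn}x_4$. By (3) and Lemma 2(a), $\chi_\nu$ is tame for every $\bar f_j$ and for $x_4$. This gives the second property.

The function $\sum\chi_\nu G_\nu$ is at least 1 on $X$. Apply Lemma 1 to its terms with a sufficiently small inverse-polynomial error. We obtain a function $g\ge1/2$ on $X$ with polynomial norm $W$. Consequently, for any $\gamma\le1/(2W)$ and every probability distribution on $X$, some linear form $h$ satisfies $\mathbb E\operatorname{sgn}h\ge\gamma$.

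We finish by boosting. Let $S(p)$ be the sum of the votes chosen so far. Add the form with the largest expected vote under the distribution proportional to $e^{-\gamma S(p)}$. It can be found by enumerating the sign patterns of linear forms on $X$, which takes polynomial time in fixed dimension. Each step multiplies $\sum_pe^{-\gamma S(p)}$ by at most
$$\cosh\gamma-\gamma\sinh\gamma\le e^{-\gamma^2/2}.$$
After $\lfloor2\gamma^{-2}\ln m\rfloor+1$ steps this sum is below 1, so $S>0$ on $X$.

The algorithm tries $\gamma=1/2,1/4,\dots$ until it succeeds. It needs no knowledge of $F$ or $k^*$, and returns $O(W^2\log N)$ elements. ∎

**Remark 1.** Lemmas 1 and 2 hold in every fixed dimension. If all coordinates have at most $b$ bits, the forms can be chosen so that $X$ has diameter $O(b)$. Lemma 2(b), applied to a single ball with $P=kb$, then yields a committee of $(k^*b)^{O(1)}$ elements, with exponent depending on $n$. Long coordinates are therefore unavoidable in the next section. Theorem 2 says that, for $n\le3$, the dependence on the coordinate length is only polylogarithmic.

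## 3. INTRACTABILITY IN DIMENSION FOUR

In dimension four, the five homogeneous coordinates can split into blocks of sizes 3 and 2. We show that the first block can then impose additive constraints on the weights in the second. It suffices to treat $n=4$, since appending zero coordinates changes neither optimum.

### 3.1. Linear Inequalities on the Weights

Call the integers $1,\dots,V$ *columns*. A real function $\psi$ on the columns satisfies the *comparison* $(v_1,v_2\mid v_3,v_4)$ if
$$\psi(v_1)+\psi(v_2)>\psi(v_3)+\psi(v_4).$$
Fix a nondecreasing *level function* $\psi_0$ on the columns, with values in $\{-2,0,2,4\}$. A comparison is *standard* if the levels of its columns are $(2,2,0,0)$ or $(0,4,-2,2)$. A *schedule* assigns a nonempty list of comparisons to each *time* $t=1,\dots,M$. Let $J$ be the total length of these lists.

**Lemma 6.** *In time polynomial in $V$ and $J$, one can assign to each entry of the schedule four points $P_1,P_2\in A$ and $P_3,P_4\in B$ in $\mathbb Q^4$, all $4J$ points being distinct, with the following properties.*

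*(a) Let $\psi$ satisfy all the comparisons and differ from $\psi_0$ on at most $K$ columns, $K\ge1$. Suppose that at most $K$ distinct comparisons are nonstandard or involve one of these columns. Then $k^*=O(K)$.*

*(b) For every affine function $f$ nonvanishing on $A\cup B$, there are monotone functions $\psi_{f,t}$ from the columns to $\{\pm1\}$, and a set of $O(1)$ exceptional times, such that the following holds at any other time $t$. We have $\psi_{f,t}=\psi_{f,t+1}$ if $t<M$, and every entry at time $t$ satisfies*
$$\sum_{l=1}^4\sigma_l\operatorname{sgn}f(P_l)=\sum_{l=1}^4\sigma_l\psi_{f,t}(v_l),\qquad\sigma=(1,1,-1,-1).\tag{5}$$

**Proof.** Number the distinct comparisons. Give the $i$th one the center $(10i,0)$ if its levels are $(0,4,-2,2)$, and the center $(10i,1)$ otherwise. Put $\rho_j=(100J)^{-j}$ and $\lambda_j=1+j/(2J)$. If the $j$th entry of the schedule has center $O$, take the planar points
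$$p_{1,2}=O\pm\rho_j(\lambda_j,1),\qquad p_{3,4}=O\pm\rho_j(-\lambda_j,1).$$
Move each of the $4J$ points by less than $\rho_{J+1}$ so that no three are collinear. This can be done successively, choosing each point from $O(J^2)$ candidates on a small parabola.

Call an affine function *normalized* if its largest absolute coefficient is 1. By Cramer's rule, we can compute an integer $\Gamma\ge2$ of polynomial length with two properties:

- Every normalized function on the plane has absolute value in $[\Gamma^{-1},\Gamma]$ at all but at most two of the planar points.
- Every normalized function on the line has absolute value in this interval at all but at most one of the numbers $v+t/(4M)$, where $v$ is a column and $t$ a time.

For an entry $(v_1,v_2\mid v_3,v_4)$ at time $t$, put $\epsilon_t=\Gamma^{-3t}$ and
$$P_l=\Bigl(p_l,\ \epsilon_t,\ \epsilon_t\bigl(v_l+\tfrac t{4M}\bigr)\Bigr).$$

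(a) The function $\psi$ has $O(K)$ jumps. A constant and $O(K)$ functions of the form $x_4-(v+\frac12)x_3$ therefore give a weighted vote equal to $\psi(v_l)$ at every point $P_l$. Add the step function equal to $-3$ for $x_2<0$, to $1$ for $0<x_2<1/2$, and to $-1$ for $x_2>1/2$. The sum has the correct signs for every standard comparison on whose columns $\psi=\psi_0$.

Consider one of the remaining comparisons, with center $O$. Put $\mu=\frac14\sum\sigma_l\psi(v_l)>0$. We want the planar part of the vote to equal $-\psi(v_l)+\sigma_l\mu$ at $p_l$. This vector of four values is orthogonal to $\sigma$, as is the vector of values of the step function. The required correction is thus a combination of
$$(1,1,1,1),\qquad(1,-1,0,0),\qquad(0,0,1,-1).$$
The first vector is realized by the indicator of the vertical strip of width 2 centered at $O$. The second is realized by the odd function equal to $\pm1$ on the two narrow angles at $O$ between the lines of slopes $1/2$ and $2$, and to zero elsewhere. The third is realized in the same way with slopes $-1/2$ and $-2$.

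Each of these functions uses two elements, works for all occurrences of the comparison, and vanishes at the points belonging to other centers. This proves (a).

(b) Write
$$f(P_l)=a\,g(p_l)+b\,\epsilon_t\,h\bigl(v_l+t/(4M)\bigr),$$
where $a,b\ge0$ and $g,h$ are normalized. Exclude the at most three times at which $g$ or $h$ violates the bounds involving $\Gamma$. Also exclude the at most two times for which $\Gamma^{-2}b\epsilon_t\le a\le\Gamma^2b\epsilon_t$.

Among the remaining times, the second summand determines the sign on an initial interval. There we put $\psi_{f,t}(v)=\operatorname{sgn}h(v+t/(4M))$, so (5) holds. This function changes at most once as $t$ increases.

At the later times, $\operatorname{sgn}f(P_l)=\operatorname{sgn}g(p_l)$. At these times, and at the excluded ones, put $\psi_{f,t}\equiv1$. We must show that $\sum\sigma_l\operatorname{sgn}g(p_l)=0$ for all but $O(1)$ entries.

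This is clear if $g$ is constant. Otherwise, let $\delta_j$ be the distance from the line $g=0$ to the center of the $j$th entry. If $\delta_j>3\rho_j$, the four signs agree. If $\delta_j<\rho_{j+1}$ and the line makes an angle of at least $1/(20J)$ with both directions $(\pm\lambda_j,1)$, it separates $p_1$ from $p_2$ and $p_3$ from $p_4$. In both cases the sum is zero. The angle condition fails for only $O(1)$ indices $j$.

On each of the two horizontal lines of centers, the distances to $g=0$ are absolute values of an affine function of $i\in\{1,\dots,J\}$. Apart from at most one, they are within a factor $4J$ of each other. Hence all the $\delta_j$ lie in four intervals of the form $[u,4Ju]$, and $\delta_j\in[\rho_{j+1},3\rho_j]$ for only $O(1)$ indices $j$.

Declare exceptional the excluded times, the times of these $O(1)$ entries, and the $O(1)$ times at which $\psi_{f,t}\ne\psi_{f,t+1}$. ∎

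For a weighted committee of $Q$ elements, put $\psi_t=\sum_fw_f\psi_{f,t}$. Call a pair $(f,t)$ an *event* if $t$ is exceptional for $f$. There are at most $C_0Q$ events, where $C_0$ is an absolute constant. Each $\psi_t$ has at most $Q$ jumps. By (5), if there is no event at time $t$, then $\psi_t$ satisfies all comparisons scheduled at $t$.

**Proof of Theorem 3.** Take columns $c_0,\dots,c_\Lambda$. At each of $2^\Lambda$ times, schedule
$$(c_1,c_1\mid c_0,c_0),\qquad(c_{l+1},c_0\mid c_l,c_l)\quad(1\le l<\Lambda).\tag{6}$$
These comparisons imply
$$e:=\psi(c_1)-\psi(c_0)>0,\qquad \psi(c_\Lambda)-\psi(c_0)\ge2^{\Lambda-1}e .\tag{7}$$
They are satisfied by $\psi(c_0)=-2$ and $\psi(c_l)=2\cdot3^l-2$ for $l\ge1$. Lemma 6 gives $k^*=O(\Lambda)$ and $\log N=O(\Lambda)$.

A committee of $Q<2^\Lambda/C_0$ elements has a time $t$ without events. The function $\psi_t$ is integer-valued and bounded by $Q$, so (7) gives $2Q\ge2^{\Lambda-1}$. ∎

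### 3.2. An Auxiliary Problem on Sparse Solutions

We reduce from the following $NP$-complete problem [13].

**The Subset Sum Problem:** *Given nonnegative integers $a_1,\dots,a_L,b<2^L$, decide whether $\sum a_j\xi_j=b$ for some $\xi\in\{0,1\}^L$.*

By padding with zeros we may take $L$ to be large.

**Lemma 7.** *Fix $d\ge3$. From a subset sum instance one can construct, in polynomial time, a number $s\ge L$, a number $\tau=2^{-s^{O(1)}}$, and a system $\Sigma$ of $s^{O(1)}$ equations of the form $x+y=z$. The exponents are independent of $d$. Among the unknowns are an input $x_0$ and $s$ outputs, and the following holds.*

*(a) If the instance is solvable, $\Sigma$ has a nonnegative solution with $x_0=1$ and at most $s^{2/d}$ nonzero outputs.*

*(b) Suppose that it is not solvable. If $x_0>0$, all equations hold with error at most $\tau x_0$, and all unknowns are at least $-\tau x_0$, then at least $s^{1-2/d}$ outputs are at least $\tau x_0$.*

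**Proof.** 1. We use the construction of [10]. Let $h\in[L^d,2L^d)$ be a power of two, and let $\mathbb F$ be a field of characteristic two with $dLh\le|\mathbb F|<2dLh$. Put $s=|\mathbb F|^d$ and $U=h^d$. For $L\ge2d$, we have $U\ge s^{1-2/d}$ and $L|\mathbb F|\le s^{2/d}$.

Find an irreducible polynomial $E\in\mathbb F[Y]$ of degree $L$, which is possible in deterministic polynomial time [14]. For $\xi\in\{0,1\}^L$ and $y\in\mathbb F$, put
$$g_\xi=\sum_j\xi_jY^{j-1},\qquad \gamma_y(\xi)=\bigl((g_\xi^{h^i}\bmod E)(y)\bigr)_{0\le i<d}\in\mathbb F^d .$$
Each map $\gamma_y$ is additive. For every $\Xi\subseteq\{0,1\}^L$,
$$|\{\gamma_y(\xi):y\in\mathbb F,\ \xi\in\Xi\}|<U\ \Longrightarrow\ |\Xi|<U.\tag{8}$$
Indeed, some nonzero polynomial $H$, of degree less than $h$ in each of $d$ variables, vanishes on the set on the left. For $\xi\in\Xi$, substitute the polynomials $g_\xi^{h^i}\bmod E$ into $H$. The result has degree less than $|\mathbb F|$ and vanishes on $\mathbb F$, so it is zero. Thus $g_\xi$, viewed in the field $\mathbb F[Y]/E$, is a root of $H(Z,Z^h,\dots,Z^{h^{d-1}})$. This polynomial is nonzero and has degree less than $U$, which proves (8).

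2. Let $\Pi$ consist of the first $L^2U^2+2L$ primes. Put $\nu(\xi)=(\sum2^{j-1}\xi_j,\ \sum a_j\xi_j)$. Consider the additive maps
$$\nu\bmod p\qquad\text{and}\qquad(\gamma_y,\ \nu\bmod p,\ \nu\bmod p')\qquad(y\in\mathbb F,\ p,p'\in\Pi).$$
For each map, form a graph with layers $0,\dots,L$, each a copy of the target group. Two arcs, labeled 0 and 1, leave every vertex of layer $j-1$. The first keeps the group element, and the second adds the image of the $j$th unit vector.

The unknowns are flows on the arcs. In each graph we require a flow of value $x_0$ from the zero vertex of layer 0 to layer $L$. In the graph of $\nu\bmod p$, it must end at vertices whose second coordinate is $b\bmod p$. The flow for $(y,p,p')$ must project, arc by arc, onto the flows for $p$ and for $p'$.

The output indexed by $u\in\mathbb F^d$ is the total flow entering vertices with first component $u$, summed over all layers of all graphs $(y,p,p')$. Introducing partial sums and a zero unknown brings every equation into the form $x+y=z$.

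A solution $\xi$ determines one path in each graph. These paths give at most $L|\mathbb F|$ nonzero outputs, which proves (a).

3. Suppose that $\Sigma$ has an exact nonnegative solution with $x_0=1$ and fewer than $U$ nonzero outputs. We construct probability distributions $\mu_j$ on prefixes of length $j$, padded with zeros, and sets $\Pi_j\subseteq\Pi$ with $|\Pi_j|\ge|\Pi|-jLU^2$, such that:

- for $p,p'\in\Pi_j$ and every $y$, the flow through layer $j$ of the graph $(y,p,p')$ is the image of $\mu_j$;
- for $p\in\Pi_j$, the map $\nu\bmod p$ is injective on the support of $\mu_j$.

The case $j=0$ is trivial. Take a prefix in the support of $\mu_j$, and consider the arc labeled 1 that leaves its vertex in the graph $(y,p,p')$. By injectivity and nonnegativity, the flow on this arc equals the corresponding flow for $p$, and also that for $p'$. It is therefore independent of $y$ and of $p,p'\in\Pi_j$. These flows define $\mu_{j+1}$.

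For $\xi$ in the support of $\mu_{j+1}$, every $\gamma_y(\xi)$ indexes a nonzero output. By (8), the support has fewer than $U$ elements. Deleting at most $LU^2$ primes restores injectivity and completes the induction step.

For $\xi$ in the support of $\mu_L$, the integer $\sum a_j\xi_j-b$ is divisible by at least $2L$ distinct primes and has absolute value below $2^{2L}$. It is zero, so the instance is solvable.

4. Suppose that (b) fails. Add to $\Sigma$ the constraints $x\ge0$ and $x_0=1$, and set to zero the outputs that were smaller than $\tau x_0$. By step 3, this system is infeasible. By Farkas' lemma and Cramer's rule, its infeasibility has a certificate with integer multipliers of absolute value at most $2^{s^{O(1)}}$. The approximate solution, divided by $x_0$, violates each constraint by at most $\tau$. For a suitable $\tau=2^{-s^{O(1)}}$, this contradicts the certificate. ∎

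### 3.3. The Approximability Threshold

**Proof of Theorem 4.** Fix a large integer $r$, and apply Lemma 7 with $d=2r(r+1)$.

*1. Construction.* For each word $\alpha$ of length less than $r$ over an alphabet of size $s$, take a copy $\Sigma_\alpha$ of $\Sigma$. Its input is called $z_\alpha$, and its outputs are the unknowns $z_{\alpha a}$. Thus the outputs of each copy are the inputs of the copies following it.

Give every unknown $x$ two adjacent columns $x^0,x^1$ of level 0. A function $\psi$ assigns to $x$ the value $\psi(x^1)-\psi(x^0)$. Add one more column $o$ of level 0, and give each column $v$ of level 0 a twin $v^+$ of level 2. Finally, take a column $c_0$ of level $-2$ and columns $c_1,\dots,c_\Lambda$ of level 4, where $\Lambda$ is least such that $2^{\Lambda-1}\ge4\tau^{-r}$. Order the columns by level.

For columns of level 0, let $[v_1,v_2\mid v_3,v_4]$ denote the three standard comparisons
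$$(v_1^+,v_2^+\mid v_3,v_4),\qquad(v_1,c_1\mid c_0,v_1^+),\qquad(v_2,c_1\mid c_0,v_2^+).$$
With $e=\psi(c_1)-\psi(c_0)$, they imply
$$\psi(v_1)+\psi(v_2)>\psi(v_3)+\psi(v_4)-2e .$$

The group of comparisons $\mathcal G_\alpha$ consists of:

- $[x^i,y^i\mid z^i,o]$ and $[z^i,o\mid x^i,y^i]$, for $i=0,1$ and every equation $x+y=z$ of $\Sigma_\alpha$;
- $[x^1,x^1\mid x^0,x^0]$, for every unknown $x$ of $\Sigma_\alpha$.

It forces the equations of $\Sigma_\alpha$ to hold with error less than $4e$, and its unknowns to exceed $-e$. Let $\mathcal K$ consist of (6) and the comparison $(z_\emptyset^1,c_0\mid z_\emptyset^0,c_\Lambda)$. By (7), it forces
$$e>0,\qquad z_\emptyset\ge4\tau^{-r}e.\tag{9}$$

Take $M=s^r$. At time $t$, schedule $\mathcal K$ and, for each $0\le j<r$, the group $\mathcal G_\alpha$ whose word consists of the $j$ lowest base-$s$ digits of $t-1$. Divide the times into consecutive blocks of length $s^j$, called *$j$-windows*. Every word of length $j$ is scheduled exactly once in each $j$-window. Lemma 6 produces an instance with
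$$s^r\le m\le r\,s^{r+O(1)},\qquad N=m^{O(1)}.$$

*2. Solvable instances.* Put $\psi(c_0)=-2$, $\psi(c_l)=2\cdot3^l-2$ for $l\ge1$, and $z_\emptyset=3^{\Lambda+1}$. Solve each $\Sigma_\alpha$ by $z_\alpha$ times the solution of Lemma 7(a). Put
$$\psi(x^0)=\psi(o)=0,\qquad\psi(x^1)=x,\qquad\psi(v^+)=\psi(v)+2 .$$
All comparisons hold, and $\psi$ agrees with $\psi_0$ on $c_0$ and $c_1$. At most $rs^{2r/d}\le rs$ copies have a nonzero input. The groups of all other copies involve only columns on which $\psi=\psi_0$. By Lemma 6(a),
$$k^*\le r\,s^{O(1)}.\tag{10}$$

*3. Unsolvable instances.* Put $u=s^{-2/d}$ and $\delta=u^r/(8r)$. Suppose that a weighted committee has
$$Q<\frac{\delta^{r+1}M}{rC_0}$$
elements. Define $\psi_t$ and the events as in Section 3.1, and put $e_t=\psi_t(c_1)-\psi_t(c_0)$.

We first find a time $t_0$ such that, for every $0\le j<r$, its $j$-window $W_j$ contains at most $\delta s^j$ events and at most $\delta s^j$ times with $e_t>e_{t_0}$.

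Order the times by $e_t$, breaking ties arbitrarily. Start with the set $S$ of all times. For $j=r-1,\dots,0$ in turn, retain in every $j$-window $W$ only the highest $\lceil\delta|S\cap W|\rceil$ elements of $S\cap W$. By induction, the elements retained at this step are the highest elements of $W$ itself. At the end $|S|\ge\delta^rM$, and every time in $S$ meets the second requirement. At most $rC_0Q/\delta<\delta^rM$ times lie in a window violating the first requirement. Hence $t_0$ exists.

There is no event at $t_0$, since $W_0=\{t_0\}$ and $\delta<1$. Give the unknowns the values assigned by $\psi_{t_0}$, and put $e=e_{t_0}$. Then (9) holds.

For a word $\alpha$ of length $j<r$, let $t_\alpha$ be its time in $W_j$. Call $\alpha$ *bad* if there is an event at $t_\alpha$, if $e_{t_\alpha}>e$, or if some unknown of $\Sigma_\alpha$ changes its value within $W_j$. An event changes at most two unknowns, because each $\psi_{f,t}$ has at most one jump. Copies with words of the same length have disjoint unknowns. So at most $4\delta s^j$ words of length $j$ are bad. For every other word, the equations of $\Sigma_\alpha$ hold at $t_0$ with error less than $4e$, and its unknowns exceed $-e$.

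Call $\alpha$ *active* if $z_\alpha\ge\tau^{|\alpha|}z_\emptyset$. By (9), an active word of length less than $r$ satisfies $\tau z_\alpha\ge4e$. If it is not bad, Lemma 7(b) gives it at least $us$ active one-letter extensions. The proportion $\pi_j$ of active words of length $j$ therefore satisfies
$$\pi_0=1,\qquad\pi_{j+1}\ge u\pi_j-4\delta .$$
Thus $\pi_r\ge u^r-4r\delta=u^r/2$.

Every active word of length $r$ gives a different jump of $\psi_{t_0}$. Hence $Q\ge u^rM/2$, contradicting the assumption on $Q$. Since $u^{r(r+1)}=1/s$, we conclude that
$$k^*\ge c_r\,s^{r-1},\tag{11}$$
where $c_r>0$ depends only on $r$.

The $O(1)$ exponents in (10) and in the bound on $m$ are independent of $r$. Choose $r$ large in terms of $\varepsilon$, and then $L$ large. Inequalities (10) and (11) become $k^*\le m^\varepsilon$ and $k^*\ge m^{1-\varepsilon}$, respectively. ∎

**Remark 2.** The proof of Theorem 2 applies to any system of strict homogeneous linear inequalities in at most four unknowns that has a committee solution. Homogenizing the instances of Theorems 3 and 4 gives systems in five unknowns. For the weighted version of the MCLE problem of [1], the threshold therefore lies between four and five unknowns.

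## CONCLUSIONS

In dimensions at most three, replacing a two-layer perceptron by a majority committee increases its size at most polynomially, up to logarithmic factors in the input length, and such a committee can be found efficiently. From dimension four onward, for inputs with long coordinates, the increase can be exponential. The trivial approximation ratio $m$ then cannot be improved to $m^{1-\varepsilon}$ unless $P=NP$. We have not determined the best exponent in Theorem 2, or whether its factor $\log N$ is necessary.
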